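\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{On the Measurement Limit of Orthogonal Least Squares: With Two Selections per Iteration, $10K$ Designed Noiseless Measurements Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The usual guarantees for greedy recovery of all $K$-sparse vectors in $\mathbb{R}^{n}$ require on the order of $K\log(n/K)$ measurements, and $\ell_1$-minimization cannot do with fewer. We show that this is not a limit for orthogonal least squares (OLS) with two selections per iteration. There is a matrix with unit $\ell_2$-norm columns and
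\begin{align*}
m=10K-8
\end{align*}
rows, for every $n\ge m$, on which this algorithm recovers every $K$-sparse vector within $5K-4$ iterations. No decoder can use fewer than $2K$ rows. For ordinary OLS, with one selection per iteration, $2K$ rows suffice for all $K$-sparse vectors whose nonzero entries and their partial sums are at least a prescribed fraction of the largest entry in magnitude. In contrast, orthogonal matching pursuit with a fixed number $L<K$ of selections per iteration needs $m\log m\ge K\log n/(25L^{3})$ to recover even one vector on each support, for any matrix with $m\ge K$ rows and any number of iterations. The positive results assume noiseless data and exact arithmetic. They use ill-conditioned Vandermonde matrices whose nodes are obtained by a compactness argument.
\end{abstract}

\section{Introduction}

Orthogonal least squares (OLS) is a greedy method for explaining a vector by a few columns of a matrix~\cite{chen}. In sparse recovery it receives
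\begin{align}
\by=\bA\bx, \label{eq:system}
\end{align}
where $\bA\in\mathbb{R}^{m\times n}$ and $\bx$ has at most $K$ nonzero entries, and it repeatedly adds the column that gives the best least squares fit. Orthogonal matching pursuit (OMP) instead adds the column most correlated with the residual. Both methods have standard versions that take the $L$ best-scoring columns in each iteration, known as multiple OLS~\cite{wangli} and generalized OMP~\cite{gomp}. We call these $L$-OLS and $L$-OMP and describe them in Table~\ref{tab:alg}. The ordinary algorithms correspond to $L=1$.

\begin{table}
\centering
\caption{The $L$-OLS and $L$-OMP Algorithms}\label{tab:alg}
\begin{tabular}{@{}ll@{}}
\hline\\[-6pt]
\textbf{Input} & $\bA$, $\by$, selection size $L$, iteration budget $I$.\\
\textbf{Start} & $T=\emptyset$ and $\br=\by$.\\
\textbf{Repeat} & at most $I$ times, as long as $\br\neq\mathbf{0}$:\\
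 & \quad let $Z$ consist of $L$ indices $j\notin T$ with\\
 & \qquad (OLS) the smallest $\|\bP^{\perp}_{T\cup\{j\}}\by\|_2$,\\
 & \qquad (OMP) the largest $|\langle\br,\ba_j\rangle|$,\\
 & \quad ties being broken arbitrarily;\\
 & \quad set $T\leftarrow T\cup Z$ and $\br\leftarrow\bP_T^{\perp}\by$.\\
\textbf{Output} & a least squares solution supported in $T$.\\[2pt]
\hline
\end{tabular}
\end{table}

These algorithms are mostly analyzed through the restricted isometry property (RIP). Improving on~\cite{wen}, Kim, Wang, and Shim~\cite{kws} found the exact RIP threshold under which OLS succeeds in $K$ iterations on matrices with unit-norm columns. It equals $1/\sqrt K$ for $K\ge4$. Conditions for $L$-OLS are given in~\cite{wangli}. With $O(K)$ iterations, a constant RIP bound suffices for OMP~\cite{zhang,wangshim} and for OLS~\cite{foucart}, and for OLS a constant lower bound on the sparse eigenvalues is enough~\cite{kozbur}.

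Each of these hypotheses also makes $\ell_1$-minimization succeed at a proportional sparsity level~\cite[Theorem B]{lm}. For large $K$, this forces~\cite[Theorem 10.11]{fr}
\begin{align}
m\ge cK\log(n/K) \label{eq:barrier}
\end{align}
with a constant $c>0$. Hence no sharpening of their constants can remove the dependence on $n$. On the other hand, algebraic decoders of Prony type need only $2K$ rows, which is the minimum for any decoder~\cite{at},~\cite[Section 2.2]{fr}.

This paper asks whether~\eqref{eq:barrier} is a limit of the greedy algorithms themselves or only of their analysis. The answer depends on the selection rule. For $L\ge2$, we show that $L$-OLS recovers \emph{every} $K$-sparse vector in $5K-4$ iterations on a suitable matrix with unit-norm columns and
\begin{align}
m=L(5K-4) \label{eq:main}
\end{align}
rows, however large $n$ is (Theorem~\ref{thm:main}). For ordinary OLS we obtain $m=2K$ on every support, provided that the nonzero entries of $\bx$ and their partial sums are not small relative to $\|\bx\|_\infty$ (Theorem~\ref{thm:single}). For $L$-OMP with $L<K\le m$, no matrix and no iteration budget allow recovery on every support unless
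\begin{align}
m\log m\ge \frac{K\log n}{25L^{3}} \label{eq:lower}
\end{align}
(Theorem~\ref{thm:omp}).

Thus a general-purpose greedy algorithm comes within a factor of five of algebraic decoding, and it is ahead of OMP and $\ell_1$-minimization by a factor that is unbounded in $n$. To our knowledge,~\eqref{eq:main} is the first guarantee for a standard greedy pursuit that covers all $K$-sparse vectors with $m$ independent of $n$. The positive results concern the noiseless model~\eqref{eq:system} in exact arithmetic. The matrices are specially designed and ill-conditioned.

\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item $\ba_j$ is the $j$-th column of $\bA$, and $\bP_T^{\perp}$ is the orthogonal projection onto the orthogonal complement of the span of $\{\ba_j:j\in T\}$.
\item $\cN=\{t_1<\dots<t_n\}$ is a set of positive numbers, called \emph{nodes}. We identify the index $j$ with the node $t_j$.
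\item For $w:\cN\to\mathbb{R}$, we put $\|w\|=\sum_t|w(t)|$ and $\mu_l(w)=\sum_t t^{l}w(t)$. If $\mu_0(w)\ne0$, then $\rho(w)=\mu_1(w)/\mu_0(w)$.
\item For a node $s$, $(D_sw)(t)=(t-s)w(t)$. For a set $T$ of nodes, $D_T=\prod_{s\in T}D_s$.
\item $\boldsymbol{\phi}(z)=(1,z,\dots,z^{m-1})'$. For $\tau>0$, $\mathbf{V}_m(\cN,\tau)$ is the $m\times n$ matrix with columns $\boldsymbol{\phi}(\tau t_j)/\|\boldsymbol{\phi}(\tau t_j)\|_2$.
\end{itemize}
Note that $\supp(D_sw)=\supp(w)\setminus\{s\}$ and
\begin{align}
\mu_0(D_sw)=\mu_1(w)-s\mu_0(w). \label{eq:step}
\end{align}
If $\bA=\mathbf{V}_m(\cN,\tau)$, then~\eqref{eq:system} reads
\begin{align}
\by=\sum_{t\in\cN}w(t)\boldsymbol{\phi}(\tau t),\qquad
w(t_j)=\frac{x_j}{\|\boldsymbol{\phi}(\tau t_j)\|_2}. \label{eq:w}
\end{align}

Our first lemma computes the residual norm for small $\tau$.

\begin{lemma}\label{lem:residual}
Fix $m$ and $\cN$. There is a constant $C$ such that, for all sufficiently small $\tau$, all $\by$ as in~\eqref{eq:w}, and all $T\subseteq\cN$ with $|T|<m$,
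\begin{align*}
\Big|\tau^{-|T|}\|\bP_T^{\perp}\by\|_2-|\mu_0(D_Tw)|\Big|\le C\tau\|D_Tw\|.
\end{align*}
\end{lemma}

\begin{proof}
Let $k=|T|$. For $0\le l<m-k$, let $\mathbf{b}_l\in\mathbb{R}^m$ be the coefficient vector of $z^{l}\prod_{s\in T}(z-\tau s)$. These vectors form a basis of the range of $\bP_T^{\perp}$. The vector $\mathbf{b}_l$ differs by $O(\tau)$ from the coefficient vector of $z^{k+l}$, so the Gram matrix of the basis is the identity plus $O(\tau)$. Since $\langle\mathbf{b}_l,\by\rangle=\tau^{k+l}\mu_l(D_Tw)$, we get
\begin{align*}
\|\bP_T^{\perp}\by\|_2=(1+O(\tau))\,\tau^{k}\Big(\sum_{l<m-k}\tau^{2l}\mu_l(D_Tw)^2\Big)^{1/2}.
\end{align*}
The claim follows from $|\mu_l(D_Tw)|\le t_n^{l}\|D_Tw\|$.
\end{proof}

By Lemma~\ref{lem:residual} and~\eqref{eq:step}, in the limit $\tau\to0$ the OLS rule prefers the unused nodes nearest to $\rho(D_Tw)$. Cancellations can make this number arbitrary or undefined. We therefore study arbitrary sequences of selections.

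A \emph{run} consists of distinct nodes $s_0,\dots,s_{N-1}$, called picks, and nonzero functions $w_0,\dots,w_{N-1}$ with
\begin{align*}
w_{k+1}=D_{s_k}w_k\quad(k<N-1),\qquad D_{s_{N-1}}w_{N-1}=0.
\end{align*}
So a run ends exactly when all of $\supp(w_0)$ has been picked. Signs $\sigma_k\in\{\pm1\}$ are \emph{admissible} if $\sigma_k\mu_0(w_k)\ge0$. We call step $k$
\begin{itemize}
\item \emph{locked} if $\mu_0(w_k)\neq0$ and $|\rho(w_k)-u|<u/4$ for some $u\in\supp(w_k)$;
\item \emph{steady} if $k<N-1$ and $\sigma_k=\sigma_{k+1}$;
\item \emph{low} if $s_k\le\min\supp(w_k)$.
\end{itemize}
If $D_{s_k}w_k=0$, then $\supp(w_k)=\{s_k\}$ and the step is locked. The \emph{cost} is the number of unlocked steady steps plus the number of unlocked low steps. None of these notions changes when each $w_k$ is multiplied by a positive number.

We call $\cN$ \emph{good} if every run on $\cN$, with any admissible signs, satisfies
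\begin{align}
\text{cost}\le4\big(|\supp(w_0)|-1\big). \label{eq:cost}
\end{align}

The second lemma extends~\eqref{eq:cost} to limits of runs. This is what lets us treat vectors of unbounded dynamic range.

\begin{lemma}\label{lem:limit}
Let $\cN$ be good. Consider runs $(w_k^{\nu})_k$, $\nu=1,2,\dots$, with the same picks $s_k$ and with $\supp(w_0^\nu)=S$. Suppose that $v_k=\lim_\nu w_k^{\nu}/\|w_k^{\nu}\|$ exists for each $k$, and apply the above definitions to the sequence $(v_k,s_k)$.
\begin{itemize}
\item[(a)] If step $k$ is unlocked, then $v_{k+1}$ is a positive multiple of $D_{s_k}v_k$.
\item[(b)] For any admissible signs, the cost is at most $4(|S|-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $D_{s_k}v_k\ne0$, then $v_{k+1}=D_{s_k}v_k/\|D_{s_k}v_k\|$ by continuity. This gives (a).

Now cut the sequence after each $k$ with $D_{s_k}v_k=0$. Up to positive factors, each piece is a run, and its last step is locked. Hence the cost is the sum of the costs of the pieces. The initial support of a piece lies in $S$ and is picked entirely within that piece, so these supports are disjoint. Summing~\eqref{eq:cost} over the pieces gives (b).
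\end{proof}

The next lemma is the core of the argument. Its point is that the bound~\eqref{eq:cost} does not depend on the number of nodes.

\begin{lemma}\label{lem:good}
For every $n$ there is a good set of $n$ positive integers with $t_{j+1}\ge2t_j$ for all $j<n$.
\end{lemma}

\begin{proof}
A single node forms a good set. It therefore suffices to show that if $\cN$ is good, then so is $\cN\cup\{\Lambda\}$ for all large $\Lambda$.

Suppose not. Then there is a sequence $\Lambda\to\infty$ with runs $(w_k,s_k)$ on $\cN\cup\{\Lambda\}$ and admissible signs $\sigma_k$ that violate~\eqref{eq:cost}. We omit the index of this sequence. Regarding $\Lambda$ as a symbol, we pass to a subsequence along which the picks, the signs, the set $S=\supp(w_0)$, and the set of locked steps are constant. If $\Lambda$ is never picked, then the run is a run on $\cN$. If $|S|=1$, then all steps are locked. So $|S|\ge2$ and $s_a=\Lambda$ for some $a$.

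Delete $\Lambda$ from the picks, and call the remaining picks $\bar s_0,\bar s_1,\dots$. Let $(\bar w_k,\bar s_k)_{k<\bar N}$ be the run on $\cN$ that starts from the restriction of $w_0$ to $\cN$. Along a further subsequence, the limits $v_k=\lim\bar w_k/\|\bar w_k\|$ exist. By Lemma~\ref{lem:limit}, for any admissible signs $\bar\sigma_k$,
\begin{align}
\text{cost}(v)\le4\big(|S\setminus\{\Lambda\}|-1\big). \label{eq:vcost}
\end{align}

To compare the two costs, we use the following observation. Suppose that $s_k=\bar s_l$, that $\supp(v_l)\subseteq\supp(w_k)$, and that nonzero multiples of $(\mu_0(w_k),\mu_1(w_k))$ converge to $(\mu_0(v_l),\mu_1(v_l))$. We then say that step $k$ of $w$ is \emph{matched} with step $l$ of $v$. If the former is unlocked, so is the latter, because being locked is an open condition on the two moments. If the former is low, so is the latter.

For $k>a$ we have $w_k(t)=(t-\Lambda)\bar w_{k-1}(t)$ on $\cN$, and so
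\begin{align}
\frac{w_k}{\Lambda\|\bar w_{k-1}\|}\longrightarrow-v_{k-1}. \label{eq:after}
\end{align}
Thus step $k$ is matched with step $k-1$, and $-\sigma_k$ is an admissible sign for $v_{k-1}$. For the other steps we distinguish two cases.

\smallskip
\noindent(i) $\Lambda\notin S$.

Here $\bar N=N-1>a$ and $w_k=\bar w_k$ for $k\le a$, so each step $k<a$ is matched with step $k$. Let $p\ge0$ be minimal with $\mu_0(v_{a+p})\ne0$. It exists because the last step of $v$ is locked. Define admissible signs by
\begin{align*}
\bar\sigma_k=\begin{cases}
\sigma_k, & k<a,\\
-\sigma_{a+p+1}, & a\le k\le a+p,\\
-\sigma_{k+1}, & k>a+p.
\end{cases}
\end{align*}
The $p$ steps $a,\dots,a+p-1$ of $v$ are then unlocked and steady.

Step $a$ of $w$ is not low, so $w$ has no more unlocked low steps than $v$. An unlocked steady step $k$ of $w$ with $k\le a-2$ or $k>a+p$ is matched with an unlocked steady step of $v$ outside the $p$ steps above. It remains to account for the steady steps among $a-1,\dots,a+p$, where step $a-1$ is absent if $a=0$.

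Suppose first that $\sigma_a=-\sigma_{a+p+1}$. Then the sign changes at least once during the $p+1$ steps $a,\dots,a+p$, so at most $p$ of them are steady. Also $\bar\sigma_a=\sigma_a$, so step $a-1$ is steady for $v$ if it is steady for $w$.

Suppose next that $\sigma_a=\sigma_{a+p+1}$. Replacing $w$ by $-w$ if necessary, we take this sign to be $-1$. We claim that $\sigma_a,\dots,\sigma_{a+p+1}$ are not all $-1$. Assume that they are, and put $d_l=\mu_0(\bar w_{a+l})$. By~\eqref{eq:after} and the choice of $p$, we have $d_p>0$ for large $\Lambda$. For $0\le l<p$,
\begin{align*}
0\ge\mu_0(w_{a+l+1})=d_{l+1}-(\Lambda-\bar s_{a+l})d_l.
\end{align*}
Hence $d_{l+1}>0$ implies $d_l>0$. It follows that $\mu_0(w_a)=d_0>0$, which contradicts $\sigma_a=-1$ and proves the claim. The number of sign changes during steps $a,\dots,a+p$ is therefore even and nonzero. So at most $p-1$ of these steps are steady, and at most $p$ when step $a-1$ is included.

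In both situations, $\text{cost}(w)\le\text{cost}(v)\le4(|S|-1)$.

\smallskip
\noindent(ii) $\Lambda\in S$.

For $k\le a$, let $\theta_k=|w_k(\Lambda)|/\|\bar w_k\|$, with $\theta_k=\infty$ if $k\ge\bar N$. Put $t^*=\max\cN$. For $\Lambda\ge2t^*$ and $k<a$,
\begin{align}
\theta_{k+1}\ge\frac{\Lambda}{2t^*}\,\theta_k. \label{eq:growth}
\end{align}
We may assume that each $\Lambda\theta_k$ has a limit in $[0,\infty]$. Let $b$ be the first $k\le a$ for which this limit is nonzero, and let $b=a$ if there is none.

If $b+2\le k\le a$, then $\theta_k\to\infty$ by~\eqref{eq:growth}. Hence $\rho(w_k)/\Lambda\to1$, and step $k$ is locked.

If $k<b$, then $\Lambda\theta_k\to0$, and so
\begin{align*}
\frac{(\mu_0(w_k),\mu_1(w_k))}{\|\bar w_k\|}\longrightarrow(\mu_0(v_k),\mu_1(v_k)).
\end{align*}
Thus step $k$ is matched with step $k$, and $\sigma_k$ is admissible for $v_k$. If the step is unlocked, then~\eqref{eq:step} and Lemma~\ref{lem:limit}(a) show that $\sigma_{k+1}$ is admissible for $v_{k+1}$ as well.

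For $k<\bar N$, define $\bar\sigma_k=-\sigma_{k+1}$ if $k\ge a$. If $k<a$, let $\bar\sigma_k=\sigma_k$ when this is admissible for $v_k$, and $\bar\sigma_k=-\sigma_k$ otherwise. Every unit of cost incurred by $w$ at a step $k<b$ or $k>a$ is then incurred by $v$ at the matched step. The only possible exception is the steadiness of step $a-1$ when $b=a$.

If $b<a$, the remaining cost comes from steps $b$ and $b+1$, and is at most $4$. If $b=a$, it comes from step $a$ and the exception, and is at most $3$. By~\eqref{eq:vcost},
\begin{align*}
\text{cost}(w)\le4(|S|-2)+4=4(|S|-1).
\end{align*}

Both cases contradict the choice of the runs.
\end{proof}

\begin{remark}
That selecting a Vandermonde column multiplies the remaining weights by a factor vanishing at its node is familiar. It is the mechanism behind Prony's method and, with Blaschke factors, behind the adaptive Fourier decomposition of Qian and Wang~\cite{qian}. The sign argument in case (i) is an instance of the classical variation diminishing property~\cite{karlin}. What we add is the bound~\eqref{eq:cost}, which holds for all weights and all sequences of picks.
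\end{remark}

\section{Exact Sparse Recovery from Few Measurements}

We begin with the guarantee for all sparse vectors.

\begin{theorem}\label{thm:main}
Let $K\ge1$, $L\ge2$, $m=L(5K-4)$, and $n\ge m$. Let $\cN$ be as in Lemma~\ref{lem:good}, and let $\bA=\mathbf{V}_m(\cN,\tau)$. If $\tau>0$ is sufficiently small, then $L$-OLS recovers every $K$-sparse $\bx\in\mathbb{R}^n$ from $\by=\bA\bx$ within $5K-4$ iterations, however ties are broken.
\end{theorem}

\begin{proof}
Put $I=5K-4$. Let the algorithm perform all $I$ iterations, even if the residual vanishes earlier. We show that the selected set then contains $S=\supp(\bx)$. This is enough, because the $m$ selected Vandermonde columns are linearly independent. The residual therefore vanishes exactly when $S$ has been selected, and the least squares solution at that point is $\bx$.

Suppose that the claim fails for a sequence $\tau\to0$, with vectors $\bx$ that may depend on $\tau$. Along a subsequence, $S$ and the selections of every iteration are constant. List the selected nodes iteration by iteration, in increasing order within each iteration, and then append the unselected nodes of $S$. Together with $w_0=w$ from~\eqref{eq:w}, this list defines a run $(w_k,s_k)$. We may assume that $v_k=\lim w_k/\|w_k\|$ exists for all $k$.

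Choose admissible signs for $v$ from the last index backwards, taking $\sigma_k=\sigma_{k+1}$ whenever $\mu_0(v_k)=0$. By Lemma~\ref{lem:limit}(b),
\begin{align}
\text{cost}(v)\le4(K-1). \label{eq:budget}
\end{align}

Consider any iteration. It starts with $T=\{s_0,\dots,s_{k-1}\}$, where $k\le m-L\le m-2$, and it selects $s_k<\dots<s_{k+L-1}$. For each node $t\notin T$, Lemma~\ref{lem:residual} and~\eqref{eq:step} give
\begin{align}
\frac{\|\bP^{\perp}_{T\cup\{t\}}\by\|_2}{\tau^{k+1}\|w_k\|}\longrightarrow|\mu_1(v_k)-t\mu_0(v_k)|. \label{eq:score}
\end{align}
So if $\mu_0(v_k)\ne0$, no unused node that is left out is strictly nearer to $\rho(v_k)$ than a selected one. There are four possibilities for step $k$ of $v$.

\begin{itemize}
\item[(i)] The step is locked. Then $|\rho(v_k)-u|<u/4$ for some $u\in S\setminus T$. All other nodes are at distance at least $u/2$ from $u$. Hence $u$ is the unique node nearest to $\rho(v_k)$, and the iteration selects it.

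\item[(ii)] $\mu_0(v_k)=0$. Then the step is unlocked, and it is steady by the choice of signs.

\item[(iii)] The step is unlocked, $\mu_0(v_k)\ne0$, and $s_k<\rho(v_k)$. By Lemma~\ref{lem:limit}(a) and~\eqref{eq:step}, $\mu_0(v_{k+1})$ is a positive multiple of $(\rho(v_k)-s_k)\mu_0(v_k)$. Hence the step is steady.

\item[(iv)] The step is unlocked, $\mu_0(v_k)\ne0$, and $s_k\ge\rho(v_k)$. Suppose that some node $t<s_k$ is unused. Since $L\ge2$, the iteration selects $s_{k+1}$ and leaves out $t$. Therefore
\begin{align*}
\rho(v_k)\ge\frac{t+s_{k+1}}{2}>\frac{s_{k+1}}{2}\ge s_k,
\end{align*}
a contradiction. So $s_k$ is the smallest unused node, and the step is low.
\end{itemize}

Since some node of $S$ is never selected, case (i) occurs in at most $K-1$ iterations. By~\eqref{eq:budget}, the other cases occur in at most $4(K-1)$ iterations. Hence $I\le5K-5$, which is false.
\end{proof}

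For $L=2$, Theorem~\ref{thm:main} uses $10K-8$ rows. The earlier guarantees in~\cite{wangli,wen,kws,zhang,wangshim,foucart,kozbur} are all subject to~\eqref{eq:barrier}, and every decoder needs $2K$ rows. The least number of rows with which $2$-OLS can recover all $K$-sparse vectors is therefore $\Theta(K)$, uniformly in $n\ge10K-8$.

\begin{remark}
The proof gives no quantitative bound on the nodes or on $\tau$, and the columns of $\bA$ are nearly parallel. We make no claim of stability. Some loss of this kind is unavoidable, since~\eqref{eq:barrier} holds for every decoder whose $\ell_1$-error is within a constant factor of the best $K$-term approximation error~\cite[Chapter 11]{fr}.
\end{remark}

Case (iv) is where the second selection is essential. A single selection can land above $\rho(v_k)$ without being low, and such a step has no cost. For ordinary OLS we prove a narrower statement, which excludes strong cancellations. For $0<\eta\le1$, let $\mathcal{X}_\eta$ be the set of $K$-sparse vectors such that, for all $j\in\supp(\bx)$,
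\begin{align*}
|x_j|\ge\eta\|\bx\|_\infty\quad\text{and}\quad|x_1+\dots+x_j|\ge\eta\|\bx\|_\infty.
\end{align*}
This set contains all nonnegative $K$-sparse vectors of dynamic range at most $1/\eta$. A vector with independent standard Gaussian entries on a fixed support lies in $\mathcal{X}_\eta$ with probability tending to one as $\eta\to0$, uniformly in the support and in $n$.

\begin{theorem}\label{thm:single}
Let $K\ge1$, $n\ge2K$, and $0<\eta\le1$. Let $\cN=\{R,R^2,\dots,R^n\}$ with $R$ sufficiently large, and let $\bA=\mathbf{V}_{2K}(\cN,\tau)$ with $\tau$ sufficiently small given $R$. Then ordinary OLS recovers every $\bx\in\mathcal{X}_\eta$ from $\by=\bA\bx$ within $2K-1$ iterations, however ties are broken.
\end{theorem}

\begin{proof}
Normalize $\|\bx\|_\infty=1$. We first study the limiting procedure, which starts from $w(t_j)=x_j$, picks an unused node $s$ nearest to $\rho(w)$, and replaces $w$ by $D_sw$. We show that for large $R$ it never meets a nonzero $w$ with $\mu_0(w)=0$, and that it exhausts the support within $2K-1$ picks. Below, $\approx$ denotes equality up to a factor $1+O(1/R)$, with a constant depending only on $K$ and $\eta$.

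Let $u_1<u_2<\cdots$ be the support nodes, and let $\xi_1,\xi_2,\dots$ be the corresponding entries of $\bx$. Call $w$ \emph{balanced of order $r$} if its support is $\{u_1,\dots,u_r\}$ and $w(u_i)\approx\gamma\xi_i$ for a common $\gamma\neq0$. The initial $w$ is balanced. We prove by induction that a balanced function of order $r$ is exhausted within $2r-1$ picks.

If $r=1$, then $\rho(w)=u_1$ and one pick suffices. If $r\ge2$, then $\mu_0(w)\ne0$ and
\begin{align*}
\rho(w)\approx\frac{\xi_r}{\xi_1+\dots+\xi_r}\,u_r,
\end{align*}
where the fraction has magnitude between $\eta/K$ and $1/\eta$. There are two cases.

\begin{itemize}
\item[(i)] $\rho(w)>0$. The pick is $u_r$ or the largest unused node $s<u_r$. Picking $u_r$ multiplies all other weights by $\approx-u_r$, so the result is balanced. If $s$ is picked, then $s\ge u_{r-1}$. The weights below $s$ are multiplied by $\approx-s$, and the weight at $u_r$ is multiplied by $\approx u_r\ge Rs$. Then $\rho\approx u_r$, so the next pick is $u_r$. After at most two picks, the function is thus zero or balanced of smaller order.

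\item[(ii)] $\rho(w)<0$. The pick is the smallest unused node, and each surviving weight $w(u_i)$ is multiplied by $\approx u_i$. Each surviving weight now exceeds the preceding ones in magnitude by a factor at least $\eta R/2$. Hence $\rho$ is approximately the largest surviving support node, which is picked next. This pick preserves the ratios of the other weights up to $\approx$, so the argument repeats. At most $r+1\le2r-1$ picks are used in total.
\end{itemize}

Now fix such an $R$. As in the proof of Theorem~\ref{thm:main}, it suffices to show that $2K-1$ iterations select the whole support. Suppose that this fails for a sequence $\tau\to0$. Along a subsequence, the support and the selections are constant, and $\bx$ converges to some $\bx^*\in\mathcal{X}_\eta$ with the same support. The function in~\eqref{eq:w} also converges to $\bx^*$. By~\eqref{eq:score}, which applies because $k\le2K-2$, the selections are those of the limiting procedure started from $\bx^*$. They therefore include the whole support, a contradiction.
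\end{proof}

We now show that neither theorem has an analogue for OMP. The obstruction is already present when only one vector per support has to be recovered.

\begin{theorem}\label{thm:omp}
Let $1\le L<K\le\min\{m,n\}$, and let $\bA\in\mathbb{R}^{m\times n}$ have nonzero columns. Suppose that for every set $S$ of $K$ indices there is a vector with support $S$ that $L$-OMP recovers, with some tie-breaking and some iteration budget. Then~\eqref{eq:lower} holds.
\end{theorem}

\begin{proof}
Suppose that $n>m^{25L^3m/K}$. We construct a support that is never selected in full.

\smallskip
\noindent(i) \emph{A norm adapted to the columns.}

Among the columns, choose a basis $B_1$ of their span that has maximal volume, and remove it. Choose $B_2$ from the remaining columns in the same way, and continue up to $B_L$. Let $\Omega$ index the columns left over, so that $|\Omega|\ge n-Lm$, and let $E$ be their span.

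Each $\mathbf{z}\in E$ has an expansion in each $B_g$. Let $\|\mathbf{z}\|_E$ be the largest $\ell_1$-norm of these $L$ coefficient vectors. By Cramer's rule and maximality, the coefficients of $\ba_j$ for $j\in\Omega$ have magnitude at most one. Hence $\|\ba_j\|_E\le m$.

\smallskip
\noindent(ii) \emph{Choice of the support.}

Put $k=\lfloor K/(L+1)\rfloor$, $\delta=m^{1-L}$, and $M=m^{5L^2m}$. Then $k\ge K/(4L)$, $k+1\le m$, $kL\le m$, and $n>m^5M^{1/k}$. Choose disjoint sets $G_1,\dots,G_k\subseteq\Omega$, each of size
\begin{align*}
h=\Big\lfloor\frac{n-Lm}{k}\Big\rfloor\ge\frac nm-m-1>kLM^{1/k}.
\end{align*}
For $J=\{j_1,\dots,j_k\}$ with $j_l\in G_l$, define
\begin{align*}
\Phi_e(J)=\sum_{l=1}^{k}l^{e}\ba_{j_l},\qquad e=0,\dots,L-1.
\end{align*}
The tuple $(\Phi_e(J))_e$ lies in the ball of radius $m^{L+1}$ of $E^L$, where $E^L$ carries the maximum of the norms $\|\cdot\|_E$. By the usual volume comparison, this ball is covered by at most
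\begin{align*}
(1+4m^{L+1}/\delta)^{Lm}\le M
\end{align*}
open balls of radius $\delta/2$. Since $h^k>k!L^kM$, more than $k!L^k$ sets $J$ have their tuples in the same ball.

The Erd\H{o}s--Rado lemma~\cite{er} states that any family of more than $k!L^k$ sets of size $k$ has $L+1$ members whose pairwise intersections all equal one set $J_*$. Let $J_0,\dots,J_L$ be such members. The \emph{petals} $J_g\setminus J_*$ are nonempty and disjoint, and for all $e$, $g$, $g'$,
\begin{align}
\|\Phi_e(J_g)-\Phi_e(J_{g'})\|_E<\delta. \label{eq:close}
\end{align}
Extend $J_0\cup\dots\cup J_L$ to a set $S\subseteq\Omega$ of size $K$.

\smallskip
\noindent(iii) \emph{Failure on this support.}

Suppose that a vector with support $S$ is recovered. Consider the last iteration that selects an element of a petal. Let $\br\ne\mathbf{0}$ be the residual at its start, let $Z$ be the set it selects, and put $\theta=\min_{j\in Z}|\langle\br,\ba_j\rangle|$. Then $|\langle\br,\ba_j\rangle|\le\theta$ for all $j\notin Z$.

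The set $Z$ has at most $L$ elements and meets $\Omega$, so it misses one of the $L$ bases. Expanding in that basis gives
\begin{align}
|\langle\br,\mathbf{z}\rangle|\le\theta\|\mathbf{z}\|_E\qquad(\mathbf{z}\in E). \label{eq:dual}
\end{align}
Since $\by\in E$ and $\langle\br,\by\rangle=\|\br\|_2^2>0$, we have $\theta>0$.

The set $Z$ also misses one of the $L+1$ petals, say that of $J_0$, and it meets another, say that of $J_1=\{j_1,\dots,j_k\}$. Let $Q=\{l:j_l\in Z\setminus J_*\}$, so that $1\le|Q|\le L$. The elements of $J_*$ cancel in $\Phi_e(J_1)-\Phi_e(J_0)$. The petal elements outside $Z$ were selected earlier, so their columns are orthogonal to $\br$. Hence~\eqref{eq:close} and~\eqref{eq:dual} give
\begin{align*}
\Big|\sum_{l\in Q}l^{e}\langle\br,\ba_{j_l}\rangle\Big|<\theta\delta,\qquad e=0,\dots,L-1.
\end{align*}
Fix $l_0\in Q$, and let $f(X)=\prod_{l\in Q\setminus\{l_0\}}(X-l)$. This polynomial has degree less than $L$, and the magnitudes of its coefficients sum to at most $(k+1)^{L-1}\le1/\delta$. Since $f(l_0)$ is a nonzero integer,
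\begin{align*}
\theta\le|f(l_0)\langle\br,\ba_{j_{l_0}}\rangle|
=\Big|\sum_{l\in Q}f(l)\langle\br,\ba_{j_l}\rangle\Big|<\theta.
\end{align*}
This contradiction completes the proof.
\end{proof}

\begin{remark}
The closest earlier separation of the two rules is due to Soussen, Gribonval, Idier, and Herzet~\cite{soussen}. They showed that, under a linear independence assumption, OLS can reach any prescribed subset for a suitable input, whereas OMP cannot on certain dictionaries. Theorem~\ref{thm:omp} shows that supports unreachable by OMP exist in \emph{every} matrix that violates~\eqref{eq:lower}. Theorems~\ref{thm:main} and~\ref{thm:single} replace one suitable input by all inputs and by $\mathcal{X}_\eta$, respectively. The benefit of widely separated magnitudes for sequential detection, which appears in the proof of Theorem~\ref{thm:single}, is also known from~\cite{frg}. Volume comparisons of the kind used in Theorem~\ref{thm:omp} are standard in lower bounds for stable recovery~\cite{fr,doba}.
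\end{remark}

OMP recovers all $K$-sparse vectors from $O(K\log(en/K))$ suitable measurements~\cite{zhang}, so for $L=1$ and $n\ge K^2$ the bound~\eqref{eq:lower} is tight up to a factor of order $\log m$. Theorems~\ref{thm:main} and~\ref{thm:omp} together show that, for fixed $K\ge3$, the number of rows needed by $2$-OMP tends to infinity with $n$, while the number needed by $2$-OLS stays below $10K$.

\section{Conclusion}

We studied how few noiseless measurements greedy recovery can use when the matrix may be designed freely. On suitable Vandermonde matrices and in exact arithmetic, OLS with two selections per iteration recovers every $K$-sparse vector from
\begin{align*}
m=10K-8
\end{align*}
measurements, independently of $n$. Ordinary OLS needs only $2K$ measurements on the class $\mathcal{X}_\eta$. OMP with $L<K$ selections per iteration obeys~\eqref{eq:lower} on every matrix that permits recovery on all supports. We have not determined whether ordinary OLS can recover \emph{all} $K$-sparse vectors from $o(K\log(n/K))$ measurements.

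\end{document}
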